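# A Sharp Data Threshold for Gaussian Universality in Tensor-Network Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian-process limits of tensor networks concern a fixed number of outputs, whereas learning uses data sets that grow with the model. We find the amount of data, with its exact leading constant, at which the Gaussian description of a Haar-random matrix product state fails. The observables are random-feature combinations of Pauli strings of range $r$, with an arbitrary kernel. The kernel spectrum, the noise and $r$ determine an explicit critical parameter count. A network with more parameters generates data that are Gaussian in total variation, and its state cannot be estimated. A network with fewer parameters is perfectly distinguishable from its Gaussian process, and its measured marginals can be recovered. For independent global observables on $n$ sites at signal-to-noise ratio $s$, a network with $P$ parameters stays Gaussian up to $P[1+\log n/\log(1+s)]$ outputs. The proof rests on a sharp large-deviation estimate for overlaps with a random matrix product state.

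---

Gaussian processes (GPs) reduce Bayesian learning with a complicated model to linear algebra. They describe wide neural networks [2], random quantum circuits [3] and tensor networks of large bond dimension [4,5]. For Haar-random matrix product states (MPS), Wang, Liu and Yu [1] proved that any fixed number of suitable expectation values become jointly Gaussian at large bond dimension. They left open what this means for Bayesian inference with input encodings and noise, and what happens for observables of intermediate support.

A limit theorem for finitely many outputs does not justify a prior on a growing data set. An MPS has finitely many parameters, so enough data must expose it. The question is how much. General central limit theorems for random projections [6] reach $O(n)$ outputs at constant noise, where $n$ is the number of sites. Covering arguments give sufficient sample sizes for recovering tensor trains and matrix product operators [7,8], but do not address Gaussianity below those sizes. Replica calculations describe typical overlaps of random MPS [9], whereas the answer depends on extremely rare ones.

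Here we determine the threshold for generic observables with any kernel, and for supports ranging from slightly more than polylogarithmic length to the whole chain. Below the threshold, no statistical test can tell the network from its GP. Above it, the GP is rejected and the network can be learned. At fixed noise, the threshold exceeds the number of parameters by an unbounded factor (Table I). The transition is an all-or-nothing phenomenon of the kind proved for sparse regression by Reeves, Xu and Zadik [10].

**Table I.** Number $N_*$ of independent observables at which Gaussianity fails, to leading order. Here $P=2(d-1)nD^2$.

| Range $r$ | Signal-to-noise ratio $s$ | $N_*$ |
|---|---|---|
| $n$ | constant | $P\log n/\log(1+s)$ |
| $n^a$, $0<a<1$ | constant | $aP\log n/\log(1+s)$ |
| $n^a$, $0<a\le1$ | $n^b$, $b>0$ | $(1+a/b)P$ |

*The framework—* We use the ensemble of Ref. [1]:
$$|\psi\rangle=\sum_{j_1,\dots,j_n}\operatorname{tr}\big[A^{(1)}_{j_1}\cdots A^{(n)}_{j_n}\big]|j_1\cdots j_n\rangle,\qquad (A^{(a)}_j)_{\alpha\beta}=\langle\alpha,j|U_a|\beta,0\rangle .$$
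The $U_a\in U(Dd)$ are independent and Haar distributed, and the physical dimension $d\ge2$ is a fixed power of two. The output for an observable $\hat O$ is $C(\hat O)=\langle\psi|\hat O|\psi\rangle/\langle\psi|\psi\rangle$. The number of real parameters modulo gauge is, to leading order,
$$P=2(d-1)nD^2 .$$

Divide the ring into $w=n/r$ windows $B$ of $r$ consecutive sites. Write $\rho_B$ for the normalized reduced state on $B$, and put $p=P/w$. In each window draw $m$ independent uniform Pauli strings $\hat Q_{Bj}$.

Let $K$ be any $N\times N$ positive semidefinite matrix, for example the kernel matrix of $N$ inputs. We encode the inputs by random features:
$$\hat O_i=\sqrt{\frac{d^r}{\nu mw}}\sum_{B,j}c_{Bj}(i)\,\hat Q_{Bj},\qquad c_{Bj}\sim\mathcal N(0,K)\ \text{independently}.\tag{1}$$
Here $\nu$ is the typical purity of $\rho_B$: we set $\nu=1$ if $r=n$, and $\nu=(1+1/d)^2/D^2$ if $r<n$.

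The learner knows all strings and coefficients, and observes $y_i=C(\hat O_i)+\sigma\xi_i$ with independent standard Gaussian noise $\xi_i$. Let $\mathbb P$ be the joint law of strings, coefficients and outputs.

In the GP model $\mathbb G$, the strings and coefficients have the same law, but the outputs are drawn independently of them:
$$y\sim\mathcal N(0,\theta K+\sigma^2I).$$
For global observables $\theta=1$. For $r<n$, the amplitude $\theta=(w\nu)^{-1}\sum_B\operatorname{tr}\rho_B^2$ is taken from an independent random MPS. It is a single hyperparameter and tends to $1$ in probability.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $K/\sigma^2$, padded with zeros, and put $T=nD(1+\sum_is_i)$. All limits are taken as $n\to\infty$ with
$$D^2\ge n,\qquad \log\log T=o(\log r),\qquad m\ge T^{30}.\tag{2}$$
For example, $D$, $\operatorname{tr}K$ and $1/\sigma$ may grow polynomially, with $r=n^a$. Polynomially many strings then suffice. The exponent $30$ is not optimized.

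The *critical parameter count* of the data set is
$$P_c=\min\Big\{k\ge0:\ \sum_{i>k}\log(1+s_i)\le k\log r\Big\},\tag{3}$$
where $k$ is an integer. The sum is twice the information gain of the GP [12] outside its $k$ leading modes.

*GP limit for large data sets—* For an estimate $\hat\rho=(\hat\rho_B)$, define
$$\mathrm{Err}=(w\nu)^{-1}\sum_B\|\hat\rho_B-\rho_B\|_2^2 .$$
This is the mean-square prediction error on a fresh observable of the form (1) with unit-variance coefficients. Predicting zero gives $\mathrm{Err}=1+o(1)$.

**Theorem 1.** *Assume (2) and $P_c\le(1-\varepsilon)P$ for a fixed $\varepsilon\in(0,1)$. Then $d_{\rm TV}(\mathbb P,\mathbb G)\to0$. Moreover, every estimator has $\mathrm{Err}\ge1-o(1)$ with probability tending to one.*

Split the inputs into training and test sets. The predictive distributions under $\mathbb P$ and $\mathbb G$ differ in total variation by at most $2d_{\rm TV}(\mathbb P,\mathbb G)$ on average. Exact Bayesian prediction with the MPS prior therefore reduces to GP regression. For $r=n$, one may replace $K$ by the covariance $\Sigma_{ii'}=\operatorname{tr}(\hat O_i\hat O_{i'})/d^{2n}$ of Ref. [1] (Sec. SIII A).

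*Breakdown of Gaussianity—* The same number $P_c$ marks the end of the Gaussian regime.

**Theorem 2.** *Assume (2) and $P_c\ge(1+\varepsilon)P$ for a fixed $\varepsilon\in(0,1)$. Then $d_{\rm TV}(\mathbb P,\mathbb G)\to1$, and some estimator has $\mathrm{Err}\to0$ in probability.*

Every data set thus has a critical bond dimension $D_c=\sqrt{P_c/(2(d-1)n)}$. For $K=I$ and $s=\sigma^{-2}$, the transition occurs at
$$N_*=2(d-1)nD^2\left(1+\frac{\log r}{\log(1+s)}\right).\tag{4}$$

*Proof of Theorems 1 and 2—* Full proofs are in the Supplemental Material. Their main ingredient identifies the entropy of the prior as
$$H=\tfrac12P\log r .$$

**Theorem 3.** *Let $D^2\ge n$, $T\ge nD$ and $\log\log T=o(\log r)$. There is a set $\mathcal G$ of MPS, of probability $1-o(1)$, such that the following hold for each fixed $\gamma>0$ and all large $n$.*

*(1) For any density operators $\tau_B$, any set $S$ of windows and any $e_B\in[1/T,9]$,*
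$$\Pr\Big[\psi\in\mathcal G,\ \ \operatorname{tr}(\rho_B\tau_B)\ge\nu T^{-3}\ \text{and}\ \|\rho_B-\tau_B\|_2^2\le\nu e_B\ \ \forall B\in S\Big]\le\prod_{B\in S}\Big(\frac{e_B}{r}\Big)^{(1-\gamma)p/2}.$$

*(2) For $\delta\in[1/T,1]$, the set $\mathcal G$ splits into at most $(r/\delta^2)^{(1+\gamma)P/2}$ cells, within each of which $\|\rho_B-\rho'_B\|_2^2\le\nu\delta^2$ for all $B$.*

For $r=n$, even inverse-polynomial fidelity with a given state has probability at most $e^{-(1-o(1))H}$ on $\mathcal G$. Yet $e^{(1+o(1))H}$ states approximate all of $\mathcal G$ to fidelity $0.99$. The agreement of these exponents makes the transition sharp.

To prove (1), we pull the fixed state back through the random isometries, one site at a time. Its norm survives only if each isometry is aligned with it to precision about $r^{-1/2}$. This constrains almost all parameters of a site, provided the state has nearly full rank on the bond. When it does not, we split it into a low-rank branch and a branch of small norm. Branches that split often contribute negligibly, and the others pay the full cost at almost every site.

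We then bound the likelihood ratio by a truncated second moment, as in channel resolvability [11] and Ref. [10]. Identifying a fraction $t$ of the windows costs entropy $tH$. By concavity, the modes beyond the leading $P_c$ supply at most a fraction $t$ of their information gain about those windows. The leading modes are paid for by the factors $e_B$ in Theorem 3.

*Observables and Gaussianity—* In Ref. [1], global observables are the ones that can lose Gaussianity. With respect to data size at fixed $d$, they are the most robust: the threshold (4) increases with the range $r$.

Unlike the theorems of Ref. [1], Theorems 1 and 2 concern typical families of observables. The barrier to learning, however, does not rely on Gaussian coefficients. Take $r=n$ and $\hat O_i=d^{n/2}\hat Q_i$ for independent uniform strings $\hat Q_i$. If $N\log(1+\sigma^{-2})\le(1-\varepsilon)P\log n$, then every estimator has fidelity below $(nD)^{-3}$ with probability tending to one (Sec. SIV C).

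*Discussion—* Two questions remain open. For individual Pauli strings we have proved only the impossibility of recovery, and not the full transition. Also, the estimator in Theorem 2 samples a posterior distribution, and we do not know whether an efficient algorithm reaches the threshold.

In summary, for generic observables an MPS prior can be replaced by its GP precisely when the parameter count exceeds $P_c$. Architecture, locality, kernel and noise enter through this one comparison.

---

# Supplemental Material

## SI. Preliminaries and Proof Strategy

This section constructs the typical set $\mathcal G$. Section SII proves Theorem 3. Section SIII reduces the data to independent Gaussian channels, and Sec. SIV proves Theorems 1 and 2.

### A. Notation and quoted results

Constants $c,C>0$ may depend on $d$ and on the fixed small parameters $\varepsilon,\gamma,\eta$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $|\cdot|$ for vector norms. We use three standard facts.

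**(F1)** If $F:U(k)\to\mathbb R$ is $1$-Lipschitz for $\|\cdot\|_2$, then $\Pr[|F-\mathbb EF|\ge t]\le2e^{-ckt^2}$ under Haar measure [16].

**(F2)** If $a\ge1.2b$, all singular values of an $a\times b$ standard complex Gaussian matrix lie in $[c\sqrt a,C\sqrt a]$, except with probability $Ce^{-ca}$ [17].

**(F3)** For $0<t\le1$, the rank-$D$ projectors on $\mathbb C^{dD}$ have a $t$-net in operator norm of size at most $(C/t)^{2(d-1)D^2}$ [17].

Let $V_a|\beta\rangle=U_a|\beta,0\rangle$. This isometry acts on the bond and emits one physical leg. For an interval $I=(a,\dots,b)$ of the ring, define
$$W_I=V_a\cdots V_b,\qquad \Phi_I(X)=\operatorname{tr}_{\rm phys}(W_IXW_I^\dagger),\qquad \omega_I=\Phi_I(1/D).$$
Let $\Phi_I^0(X)=\Phi_I(X)-\operatorname{tr}(X)\,\omega_I$, regarded as a $D^2\times D^2$ matrix. Put $\ell=\lceil100\log_2T\rceil$, so that $\ell=r^{o(1)}$.

### B. Typical states

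**Lemma 1.** *With probability $1-o(1)$ the following hold. We call this event $\mathcal G$.*

*(G1) $\|\Phi_I^0\|_2\le T^{-40}$ whenever $|I|\ge\ell$.*

*(G2) $\omega_I\ge c_0/D$ for all $I$, where $c_0=c_0(d)>0$. Also $D\operatorname{tr}\omega_I^2=1+1/d+o(1)$ uniformly over $|I|\ge\ell$.*

*(G3) $\sum_{\hat Q}\langle\psi|\hat Q|\psi\rangle^4\le T/2$, where the sum runs over all $n$-site Pauli strings.*

*Moreover, the sum in (G3) has expectation $O(1)$.*

*Proof.* (G1) Conjugation by $U(dD)$ acts irreducibly on traceless matrices. Hence, for traceless $Y$,
$$\mathbb E\|\operatorname{tr}_d(UYU^\dagger)\|_2^2=\lambda\|Y\|_2^2,\qquad\lambda=\frac{d(D^2-1)}{d^2D^2-1}\le\frac12 .\tag{S1}$$
This is the usual two-replica decay rate [1,13]. Iterating gives $\mathbb E\|\Phi_I^0\|_2^2\le D^22^{-|I|}$. Markov's inequality and a union bound over the $n^2$ intervals give (G1).

(G2) Suppose $x=D\operatorname{tr}\omega^2-1\le1$. Apply one fresh site to $\omega$, obtaining $\omega'$ and the corresponding $x'$. Equation (S1) gives $\mathbb Ex'=\lambda(1+x-1/d)$.

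Since $\|\omega\|\le\sqrt{2/D}$, the function $\sqrt{x'}=\sqrt D\|\omega'-1/D\|_2$ is $2\sqrt{2d}$-Lipschitz in $U$. By (F1),
$$x'=(1+x-1/d)/d+O(D^{-1/4})$$
except with probability $2e^{-c\sqrt D}$. As $D^2\ge n$, a union bound makes this recursion valid for all intervals. It starts at $0$ and contracts toward $1/d$. This proves the purity statement, and shows that $D\operatorname{tr}\omega_I^2\le3/2+o(1)$ for every $I$.

By the Paley–Zygmund inequality, such an $\omega$ has at least $k=\lceil0.6D\rceil$ eigenvalues above $1/(25D)$. Thus $V\omega V^\dagger\ge\Pi/(25D)$, where $\Pi$ is a Haar-random projector of rank $k$. Write
$$\Pi=G(G^\dagger G)^{-1}G^\dagger\ge GG^\dagger/\|G\|^2,$$
with $G$ a $dD\times k$ Gaussian matrix. Then $\operatorname{tr}_d(GG^\dagger)=\tilde G\tilde G^\dagger$, where $\tilde G$ is a $D\times dk$ Gaussian matrix and $dk\ge1.2D$. Applying (F2) to $G$ and $\tilde G$ gives $\omega'\ge c_0/D$ except with probability $Ce^{-cD}$. Another union bound completes (G2).

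(G3) This is the Pauli fourth moment studied in Ref. [14]. The Weingarten transfer matrix [1] gives
$$\mathbb E\sum_{\hat Q}\langle\psi|\hat Q|\psi\rangle^4=\operatorname{tr}\big[(X^{1/2}RX^{1/2})^n\big],\qquad R=d^4G_DG_{dD}^{-1}.$$
Here $(G_k)_{\pi\pi'}=k^{\#(\pi^{-1}\pi')}$ for $\pi,\pi'\in S_4$, and $\#$ counts cycles. The diagonal matrix $X$ has entry $d^{\#\pi-2}$ if all cycles of $\pi$ have even length, and $d^{\#\pi-4}$ otherwise. So $X\le1$, and $X=1/d$ on odd permutations.

The two Gram matrices commute, so $R$ is positive definite. The entries of $R-1$ are $O(D^{-1})$ between permutations of opposite parity, and $O(D^{-2})$ between those of equal parity. On a unit vector with even and odd parts $x_+,x_-$, the quadratic form of $X^{1/2}RX^{1/2}$ is therefore at most
$$|x_+|^2+\tfrac12|x_-|^2+C|x_+||x_-|/D+C/D^2\le1+C'/D^2 .$$
The expectation is at most $24e^{C'n/D^2}=O(1)$. Markov's inequality gives (G3). ∎

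### C. Structure of a window

Call the first $\ell$ sites of a window its *head*, and the remaining $L=r-\ell$ sites its *body*. Number the body sites $1,\dots,L$, and let $W=V_1\cdots V_L$.

**Lemma 2.** *On $\mathcal G$ we have $\langle\psi|\psi\rangle=1+o(1)$ and*
$$\|\rho_B-\mathcal J\,\Xi\,\mathcal J^\dagger\|_1\le T^{-18},\qquad\mathcal J=(J\otimes1)(1\otimes W).$$
*Here $J$ is an isometry from $\mathbb C^D\otimes\mathbb C^D$ to the head. It depends only on the head tensors, with Lipschitz constant $T^C$. The state $\Xi$ on $\mathbb C^D\otimes\mathbb C^D$ satisfies*
$$\operatorname{tr}\Xi^2=(1+o(1))\nu,\qquad\operatorname{tr}_1\Xi^2\ge c\nu/D .$$

*Proof.* For $|I|\ge\ell$, let $M_I|\alpha,\beta\rangle=\sum_j(A_j)_{\alpha\beta}|j\rangle$, where $A_j$ is the matrix product along $I$. Rearranging entries gives
$$\|M_I^\dagger M_I-\omega_I^{\mathsf T}\otimes1\|_2=\|\Phi_I^0\|_2 .$$
By (G1) and (G2), the singular values of $M_I$ lie in $[c/\sqrt D,2]$. The polar isometry $J_I=M_I(M_I^\dagger M_I)^{-1/2}$ is therefore $T^C$-Lipschitz in the tensors. Since $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive $X,Y$,
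$$\big\|M_I-J_I\big((\omega_I^{\mathsf T})^{1/2}\otimes1\big)\big\|\le T^{-20}.\tag{S2}$$

Use the subscript ${\rm h}$ for the head and ${\rm c}$ for the complement of the window, and put $J=J_{\rm h}$.

If $r=n$, then $|\psi\rangle=(M_{\rm h}\otimes1)\sum_\alpha|\alpha\rangle\otimes W|\alpha\rangle$. Substituting (S2) gives the stated form, with $\Xi$ the pure state $\sum_\alpha|\alpha\rangle\otimes\omega_{\rm h}^{1/2}|\alpha\rangle$.

If $r<n$, then
$$|\psi\rangle=(M_{\rm h}\otimes1\otimes M_{\rm c})\sum_{\alpha,\beta}|\alpha\rangle\otimes W|\beta\rangle\otimes|\beta,\alpha\rangle .$$
Substituting (S2) twice and tracing out the complement gives $\Xi=\omega_{\rm h}^{\mathsf T}\otimes\omega_{\rm c}$.

In both cases the substituted vector has norm one and lies within $3DT^{-20}$ of $|\psi\rangle$. The bounds on $\Xi$ follow from (G2). ∎

## SII. Entropy of Random Matrix Product States

Fix $0<\gamma<1/4$. Put $k=\lceil(1-\gamma)D\rceil$ and $h=k(d-1)D$.

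### A. Survival under random isometries

Let $\varphi_0\in\mathcal R\otimes\mathbb C^D\otimes(\mathbb C^d)^{\otimes L}$ be a fixed vector with $|\varphi_0|\le1$, where $\mathcal R$ is any auxiliary space. Set
$$\varphi_a=E_aV_a^\dagger\varphi_{a-1},$$
where $E_a$ is a projector on the bond that may depend on $V_1,\dots,V_a$.

Let $\zeta_a$ be the normalized marginal of $\varphi_{a-1}$ on the bond and site $a$, with $\zeta_a=0$ if $\varphi_{a-1}=0$. Given $b>0$, call step $a$ *regular* if $\zeta_a$ has at least $k$ eigenvalues $\ge b/D$.

**Lemma 3.** *For every integer $R\ge1$ and every $x>0$,*
$$\Pr\big[\text{at least }R\text{ steps are regular and }|\varphi_L|^2\ge e^{-x}\big]\le\Big(\frac{Cx}{bR}\Big)^{hR}.$$

*Proof.* Let $\delta_a=\operatorname{tr}[\zeta_a(1-V_aV_a^\dagger)]$. Then $|\varphi_L|^2\le\exp(-\sum_a\delta_a)$.

Condition on the past at a regular step. Then $\delta_a\ge(b/D)\operatorname{tr}[F(1-V_aV_a^\dagger)]$ for a fixed projector $F$ of rank $k$. By unitary invariance, we may instead fix $V_a$ and take $F=G(G^\dagger G)^{-1}G^\dagger$, with $G$ a $dD\times k$ Gaussian matrix. The trace is then at least $Z/\|G\|^2$, where
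$$Z=\|(1-V_aV_a^\dagger)G\|_2^2$$
has the Gamma distribution of shape $h$.

The projector $F$ is independent of $\|G\|$, and $\Pr[\|G\|^2\le CD]\ge1/2$ by (F2). Hence
$$\Pr[\delta_a\le t\mid\text{past}]\le2\Pr[Z\le CtD^2/b]\le\frac{2(CtD^2/b)^h}{h!}\le(C't/b)^h .$$
Integrating gives $\mathbb E[e^{-y\delta_a}\mid\text{past}]\le(C'h/(by))^h$ for $y>0$.

Multiply these bounds over the first $R$ regular steps. By Markov's inequality, the probability in the lemma is at most $e^{yx}(C'h/(by))^{hR}$. Take $y=hR/x$. ∎

### B. The cost of a small overlap

Fix the head and a density operator $\tau$. We bound the probability that the window extends to an MPS in $\mathcal G$ with $\operatorname{tr}(\rho_B\tau)\ge\nu T^{-3}$.

Let $\varphi_0$ purify $(J\otimes1)^\dagger\tau(J\otimes1)$, with the first bond leg included in $\mathcal R$. This vector does not depend on the body. Since $\Xi\le1$ and $\nu\ge T^{-2}$, Lemma 2 shows that the event implies
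$$|W^\dagger\varphi_0|\ge T^{-3}.\tag{S3}$$

Put $\kappa=c_0\gamma/2$. Choose $b>0$ so small that
$$\vartheta:=(db)^{1/4}+(1-\kappa)^{1/4}<1 .$$
Let $q=O(\log T)$ be the least integer with $\vartheta^q\le T^{-3}/2$.

*The tree.* Apply $V_1^\dagger,V_2^\dagger,\dots$ to $\varphi_0$, and grow a binary tree of processes as in Sec. SII A. A branch splits at step $a$ when all of the following hold:

- the step is irregular and $a\le L-\ell$;
- the branch has not split in the previous $\ell$ steps;
- the branch has split fewer than $q$ times.

At other steps, $E_a=1$. At a split, let $\tilde F$ project onto the eigenvectors of $\zeta_a$ with eigenvalue $\ge b/D$, and let $F$ project onto $V_a^\dagger(\operatorname{range}\tilde F)$. Then $\operatorname{rank}F<k$. The *low-rank* child takes $E_a=F$, and the *small* child takes $E_a=1-F$. The final vectors of all leaves sum to $W^\dagger\varphi_0$.

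*Leaves with $q$ splits.* Consider a leaf with $j$ low-rank choices and $q-j$ small choices. We bound its norm in two ways.

First, $(1-F)V_a^\dagger\tilde F=0$ and $\operatorname{tr}[\zeta_a(1-\tilde F)]\le db$. Each small choice thus multiplies the norm by at most $\sqrt{db}$, so the leaf has norm at most $(db)^{(q-j)/2}$.

Second, the leaf equals $\tilde W^\dagger\varphi_0$, where $\tilde W=V_1E_1V_2E_2\cdots V_LE_L$. Send any unit bond vector through $\tilde W$. Immediately before each inserted projector, it crosses an interval $I$ of at least $\ell$ sites without insertions. By (G1), its normalized bond state is then within $T^{-39}$ of $\omega_I$ in trace norm. By (G2), $\operatorname{tr}(F\omega_I)\le1-c_0\gamma$ whenever $\operatorname{rank}F<k$. Each low-rank choice therefore multiplies the squared norm by at most $1-\kappa$. Hence the leaf has norm at most $\|\tilde W\|\le(1-\kappa)^{j/2}$.

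Take the geometric mean of the two bounds. The leaves with $q$ splits have total norm at most
$$\sum_j\binom qj(db)^{(q-j)/4}(1-\kappa)^{j/4}=\vartheta^q\le T^{-3}/2 .$$

*The remaining leaves.* By (S3), some leaf with fewer than $q$ splits has norm at least $2^{-q-1}T^{-3}\ge T^{-C}$. Along its branch, every irregular step is a split, is within $\ell$ steps after a split, or is among the last $\ell$ steps. The branch thus has at least $R=L-q(\ell+1)=(1-o(1))r$ regular steps.

Each of the $2^q$ prescribed sequences of choices defines a process to which Lemma 3 applies. The definition of that process does not involve $\mathcal G$. The probability of our event is therefore at most
$$2^q\Big(\frac{C\log T}{r}\Big)^{hR}\le r^{-(1-\gamma-o(1))p/2}.\tag{S4}$$

### C. The cost of a small distance

Let $1/T\le e\le e_0$, where $e_0=e_0(d,\gamma)$ is a small constant. Fix the head and $\tau$. We bound the probability that the window extends to an MPS in $\mathcal G$ with $\|\rho_B-\tau\|_2^2\le\nu e$.

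If any such MPS exists, fix one, with body $W'$. Consider any other, with body $W$. Apply Lemma 2 to both, remove the common isometry $J$, and multiply the difference on the left by $1\otimes(1-W'W'^\dagger)$. The bound on $\operatorname{tr}_1\Xi^2$ gives
$$\|(1-W'W'^\dagger)W\|_2^2\le CeD .$$

Now take $\varphi_0=D^{-1/2}\sum_\alpha|\alpha\rangle\otimes W'|\alpha\rangle$ and all $E_a=1$. Then
$$|\varphi_L|^2=\|W^\dagger W'\|_2^2/D\ge1-Ce .$$
The bond marginal of $\varphi_L$ is at most $1/D$ as an operator, so it lies within $Ce$ of $1/D$ in trace norm. Also, $\varphi_{a-1}$ lies within $\sqrt{Ce}$ of its orthogonal projection $V_a\cdots V_L\varphi_L$. Therefore
$$\|\zeta_a-V_a\,\omega_{(a+1,\dots,L)}V_a^\dagger\|_1\le C\sqrt e .$$

The second operator has $D$ eigenvalues $\ge c_0/D$. The $\ell^1$ distance between ordered spectra is at most the trace-norm distance. For small $e_0$, every step is thus regular with $b=c_0/2$. Lemma 3 bounds the probability by
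$$(Ce/r)^{hL}\le(e/r)^{(1-\gamma-o(1))p/2}.\tag{S5}$$

*Proof of Theorem 3(1).* Use (S5) for windows with $e_B\le e_0$, and (S4) for the others. Each bound is at most $(e_B/r)^{(1-2\gamma)p/2}$. The event that a window *extends* to a suitable MPS depends only on the tensors in that window. These events are independent, so the bounds multiply. Finally rename $2\gamma$ as $\gamma$. ∎

### D. Covering

*Proof of Theorem 3(2).* Take a $t$-net from (F3) with $t=c\delta/\sqrt r$, and fix an isometry onto each of its subspaces. We choose $V'_1,\dots,V'_L$ successively from this list. Put
$$X_a=(V'_1\cdots V'_a)^\dagger V_1\cdots V_a=V_a'^\dagger(X_{a-1}\otimes1)V_a,\qquad X_0=1 .$$
The range of $(X_{a-1}\otimes1)V_a$ lies in the range of some rank-$D$ projector. Choose $V'_aV_a'^\dagger$ within $t$ of that projector.

By induction, $X_a^\dagger X_a\ge(1-t^2)^a$. Hence $W'=V'_1\cdots V'_L$ satisfies
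$$\|W-W'X_L\|^2=\|1-X_L^\dagger X_L\|\le Lt^2\le c^2\delta^2 .$$
There are at most $(Cr/\delta^2)^{p/2}$ choices of $W'$.

Label the window by $W'$ together with grid approximations, of mesh $T^{-C}$, to the head tensors, to $X_L$ and to the matrices $\omega^{1/2}$ that define $\Xi$. The grids contribute a factor $T^{C\ell D^2}=e^{o(p)}$ to the number of labels.

By Lemma 2, two MPS in $\mathcal G$ with equal labels satisfy
$$\|\rho_B-\rho'_B\|_2\le5c\delta\sqrt\nu+T^{-5}\le\delta\sqrt\nu$$
for $c=1/10$. Taking the product over windows proves the claim, since $r\to\infty$. ∎

## SIII. Exact Formulation of the Likelihood Ratio

### A. Reduction to independent channels

For a string $\hat Q$ on $B$, let $f_\psi(\hat Q)=\sqrt{d^r/\nu}\,C(\hat Q)$. For uniform $\hat Q$ and $\psi,\psi'\in\mathcal G$, Pauli orthogonality and (G3) give
$$\mathbb E_{\hat Q}f_\psi f_{\psi'}=\operatorname{tr}(\rho_B\rho'_B)/\nu,\qquad\mathbb E_{\hat Q}f_\psi^4\le T/\nu^2\le T^5 .$$
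Clip each $f_\psi(\hat Q_{Bj})$ to $[-m^{1/3},m^{1/3}]$ and divide it by $\sqrt{mw}$. These numbers form a vector $u=u(\psi)$ with blocks $u_B\in\mathbb R^m$.

**Lemma 4.** *With probability $1-o(1)$ over the strings,*
$$\big|w\langle u_B,u'_B\rangle-\operatorname{tr}(\rho_B\rho'_B)/\nu\big|\le T^{-4}\quad\text{for all }B\text{ and all }\psi,\psi'\in\mathcal G .$$
*For each fixed $\psi\in\mathcal G$, clipping changes some entry with probability at most $T^{-4}$.*

*Proof.* The last claim follows from Markov's inequality, since $mw\,T^5/m^{4/3}\le T^{-4}$.

For a fixed pair, clipping changes $\mathbb E_{\hat Q}f_\psi f_{\psi'}$ by at most $2T^5/m^{2/3}$. The clipped products are bounded by $m^{2/3}$ and have variance at most $T^5$. By Bernstein's inequality, their average deviates from its mean by more than $T^{-5}$ with probability at most $2e^{-cT^5}$.

Choose a net in $\mathcal G$ that resolves every isometry to accuracy $d^{-n}T^{-10}$. It has at most $e^{CT^2}$ points, and it approximates every $f_\psi$ uniformly within $T^{-8}$. A union bound over windows and pairs of net points finishes the proof. ∎

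From now on, fix strings satisfying Lemma 4. Condition $\psi$ on $\mathcal G$, and generate the outputs from the clipped vector $u$. These changes alter the joint law of state and data by $o(1)$ in total variation.

In the eigenbasis of $K$, the data become
$$Y_i=\sqrt{s_i}\,\langle g_i,u\rangle+z_i .\tag{S6}$$
The $g_i$ are known independent standard Gaussian vectors, and the $z_i$ are independent standard Gaussian noises. We append channels with $s_i=0$ when needed. Under $\mathbb G$, and given $\theta$, the $Y_i$ are independent $\mathcal N(0,1+\theta s_i)$ variables, independent of the $g_i$.

Let $\mu$ be the law of $u$. For two vectors in its support, put
$$S(u,u')=\{B:\ w|\langle u_B,u'_B\rangle|>T^{-2}\},\qquad\Delta_B=w|u_B-u'_B|^2 .$$
Lemmas 2 and 4 and Theorem 3 give the following for every fixed $\gamma>0$.

**(U1)** Uniformly, $w|u_B|^2=1+o(1)$. In particular $\Delta_B\le5$, and $\Delta_B\ge1$ for $B\notin S(u,u')$.

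**(U2)** For every $u$, every $S$ and all $e_B\in[1/T,5]$,
$$\mu\{u':\ S(u,u')=S,\ \Delta_B\le e_B\ \forall B\in S\}\le\prod_{B\in S}(e_B/r)^{(1-\gamma)p/2}.$$

**(U3)** For $\delta^2\in[1/T,1]$, the support of $\mu$ splits into at most $(r/\delta^2)^{(1+\gamma)P/2}$ cells of diameter at most $\delta$.

For $r=n$, the covariance of Ref. [1] is $\Sigma=m^{-1}\sum_{j,j'}c_jc_{j'}^{\mathsf T}\,1\{\hat Q_j=\hat Q_{j'}\}$. Wick's formula gives
$$\mathbb E\big\|(K+\sigma^2)^{-1/2}(\Sigma-K)(K+\sigma^2)^{-1/2}\big\|_2^2\le2T^2(m^{-1}+d^{-2n})\to0 .$$
Replacing $K$ by $\Sigma$ therefore changes $\mathbb G$ by $o(1)$ in total variation.

### B. Two Gaussian computations

Let $\mathcal N_\alpha$ be the centered Gaussian density of variance $\alpha$. Fix the true vector $u$. For vectors $u'$ and $v$, define
$$\mathcal L(u')=\prod_i\mathcal N_1\big(Y_i-\sqrt{s_i}\langle g_i,u'\rangle\big),\qquad\mathcal L_v=\prod_i\mathcal N_{1+s_i|v|^2}\big(\sqrt{s_i}\langle g_i,v\rangle+z_i\big).$$
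The first is the likelihood of $u'$. The second treats the part $v$ of the signal as noise. Thus $\mathcal L_0=\mathcal L(u)$, while $\mathcal L_u$ is the GP density of $Y$ with amplitude $|u|^2$. Put
$$\Gamma(x)=\tfrac12\sum_i\log(1+xs_i).$$

**Lemma 5.** *The following hold with expectations over $(g,z)$. They also hold for any subset of the channels.*

*(i) If all $\beta_i<1$, then*
$$\mathbb E\,\frac{\mathcal L(u')}{\mathcal L_v}=\prod_i\frac1{1-\beta_i},\qquad\beta_i=\frac{s_i\langle v,u'-u+v\rangle}{1+s_i|v|^2}.$$

*(ii) If $v'-v\perp v$ and $A=\Gamma(|v'|^2)-\Gamma(|v|^2)$, then for $|\lambda|\le1/2$,*
$$\mathbb E\exp\big[\lambda\big(\log(\mathcal L_v/\mathcal L_{v'})-A\big)\big]\le e^{2\lambda^2A}.$$

*Proof.* By independence, it suffices to treat one channel.

(i) Put $X=\sqrt s\langle g,v\rangle+z$ and $X'=\sqrt s\langle g,u'-u+v\rangle$. Given $X$, the variable $X'$ is Gaussian with mean $\beta X$ and some constant variance $a$. The denominator of the ratio is the density of $X$, and the numerator is $\mathcal N_1(X-X')$. The expectation is therefore
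$$\int\mathcal N_{1+a}\big((1-\beta)x\big)\,dx=\frac1{1-\beta}.$$

(ii) Let $\alpha=1+s|v|^2$ and $\alpha'=1+s|v'|^2$. The centered log-ratio is $(Z'^2-Z^2)/2$, where $Z,Z'$ are standard Gaussians with squared correlation $\alpha/\alpha'$. It has the law of $\sqrt{1-\alpha/\alpha'}$ times a product of two independent standard Gaussians. Its moment generating function is
$$\big[1-\lambda^2(1-\alpha/\alpha')\big]^{-1/2}\le\exp\big(\lambda^2\log(\alpha'/\alpha)\big).\qquad∎$$

Write $u_{S^c}$ for $u$ with the blocks in $S$ set to zero. If $S=S(u,u')$ and $v=u_{S^c}$, then $|\beta_i|\le s_iT^{-2}$. Since $\sum_is_i\le T$, part (i) gives
$$\mathbb E\big[\mathcal L(u')/\mathcal L_{u_{S^c}}\big]\le1+o(1)\tag{S7}$$
uniformly, for any subset of the channels.

## SIV. Gaussian and Non-Gaussian Regimes

### A. Proof of Theorem 1

*Step 1: fixing the amplitude.* By Lemma 4, $|u|^2$ is within $T^{-4}$ of the amplitude $\theta$ of $\psi$. Divide $[1/2,2]$ into intervals of length $T^{-4}$. Discard those that contain $\theta$ with probability below $T^{-5}$; their total probability is $o(1)$.

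By convexity of total variation, we may condition both models on one remaining interval. Let $\theta_0=1+o(1)$ be an endpoint of it. Rescale each $u$ so that $|u|^2=\theta_0$, and use amplitude $\theta_0$ in $\mathbb G$. Each change has relative entropy $O(T^{-8}\sum_is_i)=o(1)$.

Properties (U1) and (U2) persist, because for $S\ne\emptyset$ the conditioning factor $T^5$ is absorbed by a change of $\gamma$. The likelihood ratio is now
$$\Lambda=\frac{d\mathbb P}{d\mathbb G}=\sum_S\Lambda_S,\qquad\Lambda_S=\int_{S(u,u')=S}\frac{\mathcal L(u')}{\mathcal L_u}\,d\mu(u').$$
All expectations below are under $\mathbb P$, conditionally on $u$. By (S7), $\mathbb E\Lambda_\emptyset\le1+o(1)$.

*Step 2: truncation.* Call the first $k_0=\lfloor(1-\varepsilon)P\rfloor$ channels *strong* and the others *weak*. Superscripts ${\rm st}$ and ${\rm wk}$ denote the corresponding products and sums. Since $P_c\le k_0$, we have $\Gamma^{\rm wk}(1)\le(1-\varepsilon)H$.

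For $S\ne\emptyset$, put $t=|S|/w$. Concavity of $\Gamma^{\rm wk}$ and (U1) give
$$\Gamma^{\rm wk}(|u|^2)-\Gamma^{\rm wk}(|u_{S^c}|^2)\le(1-\varepsilon+o(1))\,tH .$$
Let $\mathcal E$ be the event that
$$\sum_{i\le k_0}\frac{Y_i^2}{1+\theta_0s_i}\le2P\qquad\text{and}\qquad\frac{\mathcal L^{\rm wk}_{u_{S^c}}}{\mathcal L^{\rm wk}_u}\le e^{(1-\varepsilon/2)tH}\quad\text{for all }S\ne\emptyset .$$
The first condition fails with probability $o(1)$. By Lemma 5(ii) with $\lambda=\varepsilon/16$, the second fails for a given $S$ with probability at most $e^{-ctH}=r^{-cp|S|/2}$. The sum over nonempty $S$ tends to zero, because $p\ge w$. Thus $\Pr[\mathcal E]\to1$.

*Step 3: the strong channels.* Let $\mathcal E^{\rm st}$ be the first condition in $\mathcal E$. We claim that if $S(u,u')=S\ne\emptyset$, then
$$\mathbb E\Big[1_{\mathcal E^{\rm st}}\frac{\mathcal L^{\rm st}(u')}{\mathcal L^{\rm st}_u}\Big]\le\prod_{B\in S}C^p\,(\Delta_B+1/T)^{-(1-\varepsilon)p/2}.\tag{S8}$$

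Suppose first that $t\le1/4$. Apply Lemma 5(i) with $v=u$. Here $|\beta_i|\le2t$, so the expectation is at most $e^{4tP}=e^{4p|S|}$. Since $\Delta_B\le5$, this implies (S8).

Suppose now that $t>1/4$. On $\mathcal E^{\rm st}$,
$$\mathcal L^{\rm st}_u\ge e^{-P}\prod_{i\le k_0}[2\pi(1+\theta_0s_i)]^{-1/2}.$$
Gaussian integration gives
$$\mathbb E\,\mathcal L^{\rm st}(u')=\prod_{i\le k_0}[2\pi(2+s_i|u-u'|^2)]^{-1/2}.$$
As $s_i\le T$, the expectation in (S8) is at most $C^P(|u-u'|^2+1/T)^{-k_0/2}$.

Now $|u-u'|^2+1/T$ is the arithmetic mean of the numbers $\Delta_B+1/T$, so it is at least their geometric mean. These numbers are at least $1$ outside $S$, and $P\le4p|S|$. This proves (S8).

*Step 4: summation.* Strong and weak channels are independent. Combining (S7), (S8) and the definition of $\mathcal E$ gives
$$\mathbb E[1_{\mathcal E}\Lambda_S]\le2r^{(1-\varepsilon/2)p|S|/2}\int_{S(u,u')=S}\prod_{B\in S}C^p(\Delta_B+1/T)^{-(1-\varepsilon)p/2}\,d\mu(u').$$
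Split each $\Delta_B+1/T$ into $O(\log T)$ dyadic ranges, and apply (U2) with $\gamma=\varepsilon/4$. The power of $e_B$ in (U2) outweighs the negative power in the integrand. Hence
$$\mathbb E[1_{\mathcal E}\Lambda_S]\le\big(Cr^{-\varepsilon/8}\big)^{p|S|}.$$
The sum over nonempty $S$ tends to zero, so $\mathbb E[1_{\mathcal E}\Lambda]\le1+o(1)$.

Now average over $u$ as well. Since $\mathbb E_{\mathbb P}[1/\Lambda]\le1$, we obtain
$$\mathbb E_{\mathbb P}\big[1_{\mathcal E}(\Lambda+1/\Lambda-2)\big]\to0 .$$
Thus $\Lambda\to1$ in probability, and $d_{\rm TV}(\mathbb P,\mathbb G)=\mathbb E_{\mathbb P}(1-1/\Lambda)_+\to0$.

*Step 5: estimation.* The posterior mass of $\{u':S(u,u')\ne\emptyset\}$ is $\sum_{S\ne\emptyset}\Lambda_S/\Lambda$, which tends to zero in probability.

Put $x=(\rho_B)_B/\sqrt{w\nu}$, and let $x'$ be a posterior sample of $x$. By Lemma 4 and boundedness, $\mathbb E\langle x,x'\rangle^2\to0$. For any unit vector $\hat e$ computed from the data,
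$$\mathbb E\langle\hat e,x\rangle^2\le\mathbb E\big|\mathbb E[x\otimes x\mid\text{data}]\big|\le\big(\mathbb E\langle x,x'\rangle^2\big)^{1/2}\to0 .$$
Take $\hat e$ along the estimate. Then $\mathrm{Err}\ge|x|^2-\langle\hat e,x\rangle^2$, which tends to $1$ in probability. ∎

### B. Proof of Theorem 2

Here we do not condition on the amplitude. Let $k_1=\lceil(1+\varepsilon/2)P\rceil$. Then $k_1<P_c$, so
$$\Gamma_+:=\tfrac12\sum_{i>k_1}\log(1+s_i)\ge(1+\varepsilon/2)H .$$
By rescaling and adding independent noise, lower $s_1,\dots,s_{k_1}$ to $s_*=s_{k_1}$. It suffices to prove both claims for these degraded data, to which $\Gamma$ now refers. Put
$$\Gamma_1=\Gamma(1)=\tfrac12k_1\log(1+s_*)+\Gamma_+,\qquad\tilde H=H+\tfrac12P\log(1+s_*).$$
Then $\tilde H\le\Gamma_1$ and $w\le P=o(\Gamma_1)$.

For $0<x\le1$, use $1+xs\ge x(1+s)$ on the first $k_1$ channels and concavity on the rest. This gives
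$$\Gamma(x)+(1-x)H\ge\tilde H+\tfrac13\varepsilon x\,\Gamma_1-P\log(1/x).\tag{S9}$$

*Step 1: the posterior normalization.* We bound
$$Z=\int\frac{\mathcal L(u')}{\mathcal L_0}\,d\mu(u')$$
from below by the usual prior-mass argument [15].

Apply (U3) with $\delta^2=\gamma/(1+s_*)$. Except with probability $e^{-P}$, the cell $\mathcal A$ containing $u$ satisfies
$$\mu(\mathcal A)\ge e^{-P}(r/\delta^2)^{-(1+\gamma)P/2}.$$
For $u'\in\mathcal A$,
$$\log\frac{\mathcal L(u')}{\mathcal L_0}=-\sum_i\sqrt{s_i}\,z_i\langle g_i,u-u'\rangle-\tfrac12\sum_is_i\langle g_i,u-u'\rangle^2 .$$
Since $\delta^2\sum_is_i\le2\gamma\Gamma_1$, its expected absolute value is at most $\gamma\Gamma_1+\sqrt{2\gamma\Gamma_1}$. Apply Jensen's inequality on $\mathcal A$ and then Markov's inequality. As $\gamma$ is arbitrary, with probability $1-o(1)$,
$$\log Z\ge-\tilde H-o(\Gamma_1).\tag{S10}$$

*Step 2: distant states.* Fix $\eta\in(0,1)$, and consider the $u'$ with $\langle u,u'\rangle\le(1-\eta)|u|^2$. Sort them by $S=S(u,u')$, and put
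$$x_S=\max\{1-|S|/w,\ \eta^2\}.$$
By (U2), the class $S$ has mass at most $\exp[-(1-x_S)H+o(\Gamma_1)]$.

Choose $v_S=u_{S^c}$ if $1-|S|/w\ge\eta^2$, and $v_S=\eta u$ otherwise. Then $|v_S|^2=(1+o(1))x_S$. Throughout the class,
$$\mathbb E\big[\mathcal L(u')/\mathcal L_{v_S}\big]\le2 .$$
In the first case this is (S7). In the second case all $\beta_i\le0$ in Lemma 5(i).

Apply Lemma 5(ii) to the pair $(0,v_S)$, and take a union bound over the $2^w$ sets. With probability $1-o(1)$,
$$\mathcal L_{v_S}/\mathcal L_0\le\exp[-\Gamma(x_S)+o(\Gamma_1)]\quad\text{for all }S .$$
By Markov's inequality and (S9), with probability $1-o(1)$ these $u'$ contribute at most
$$\exp\big[-\tilde H-\tfrac13\varepsilon\eta^2\Gamma_1+o(\Gamma_1)\big]$$
to $Z$. By (S10), their posterior mass tends to zero.

Since $\eta$ is arbitrary, a posterior sample satisfies $|u-u'|\to0$ in probability. By Lemma 4, its marginals have $\mathrm{Err}\to0$.

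*Step 3: singularity.* Under $\mathbb P$, the density of $Y$ given $g$ is $Z\mathcal L_0$. Under $\mathbb G$, it is a density $\pi(Y)$ that does not depend on $g$.

Given $u$ alone, $Y$ has density $\mathcal L_u$, so $\mathbb E_{\mathbb P}[\pi(Y)/\mathcal L_u]=1$. Combine this with (S10), Lemma 5(ii) for the pair $(0,u)$, and (S9) at $x=1$. With $\mathbb P$-probability $1-o(1)$,
$$\log\frac{d\mathbb P}{d\mathbb G}\ge\Gamma_1-\tilde H-o(\Gamma_1)\ge\tfrac14\varepsilon\Gamma_1 .$$
This event has $\mathbb G$-probability at most $e^{-\varepsilon\Gamma_1/4}$. Hence $d_{\rm TV}(\mathbb P,\mathbb G)\to1$. ∎

### C. Individual Pauli strings

Take $r=n$ and $T=nD$, under the hypotheses of Theorem 3, and put $s=\sigma^{-2}$. The rescaled outputs are $Y_i=\sqrt s\,f_i+z_i$, where $f_i=f_\psi(\hat Q_i)$. Given $\psi$, we have $\mathbb Ef_i^2=1$ and $\mathbb Ef_i^4=\sum_{\hat Q}C(\hat Q)^4$. The latter is bounded in probability by Lemmas 1 and 2.

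Compare with the reference law in which the $Y_i$ are independent $\mathcal N(0,1+s)$ variables, independent of $\psi$ and the strings. The log-likelihood ratio of the joint laws is
$$\frac N2\log(1+s)+\sum_i\frac{s(f_i^2-z_i^2)+2\sqrt s\,f_iz_i}{2(1+s)}.$$
By assumption, the first term is at most $(1-\varepsilon)H$. Given $\psi$, the sum is centered and has variance at most $CH\,\mathbb Ef_1^4$. The likelihood ratio is therefore at most $e^{(1-\varepsilon/2)H}$ with probability $1-o(1)$.

Under the reference law, any estimate is independent of $\psi$. By Theorem 3(1) with $e_B=2$, it reaches fidelity $T^{-3}$ on $\mathcal G$ with probability at most $e^{-(1-o(1))H}$. Changing measure bounds its true success probability by
$$o(1)+e^{(1-\varepsilon/2)H}e^{-(1-o(1))H}\to0 .\qquad∎$$
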